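# Parameter-Dependent Poisson Equations: The Optimal Modulus of Continuity under General Drift Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to constant factors, the worst-case modulus of continuity in $\theta$ of the solution of a parameter-dependent Poisson equation. The Markov kernels are assumed to satisfy a uniform drift condition with a geometric or subgeometric rate, a local overlap condition, and a Lipschitz condition in total variation with an arbitrary doubling weight. The right hand side is bounded and Lipschitz in a weighted supremum norm compatible with the drift. Our upper bound holds state by state, and finite Markov chains attain its order. It contains the Lipschitz theorem of Carè, Csáji, Gerencsér, Gerencsér and Rásonyi, and yields a necessary and sufficient condition on the weights for Lipschitz continuity. When this condition fails, the solution can be nowhere differentiable in $\theta$. For power weights we find the exact Hölder exponents and their logarithmic corrections.**

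## I. Introduction

Many algorithms of recursive identification, adaptive control and machine learning search for a root of

$$h_\theta=\int f_\theta(x)\,\mu_\theta(\mathrm dx), \tag{1}$$

where $\mu_\theta$ is the invariant law of a Markov kernel $P_\theta$. Since the book of Benveniste, Métivier and Priouret [3], the usual way to analyze them has been to turn the noise into a martingale by means of the Poisson equation

$$(I-P_\theta)u_\theta=f_\theta-h_\theta . \tag{2}$$

The parameter moves at every step, so a remainder involving $u_\theta-u_{\theta'}$ has to be estimated.

Carè et al. [4, Theorems 2 and 7], building on Hairer and Mattingly [9], prove that $h_\theta$ is Lipschitz continuous and that

$$|u_\theta(x)-u_{\theta'}(x)|\le L_uV(x)|\theta-\theta'| . \tag{3}$$

They assume a geometric drift condition for $V\ge1$, a minorization, and the Lipschitz continuity of $P_\theta$ and $f_\theta$ in the $V$-weighted norms. This line of research goes back to [20] and [15]; see also [1].

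Both the kernel condition and the drift condition have been relaxed elsewhere. Under geometric drift, and with kernels at distance $\varepsilon$ in a weaker norm, Ferré, Hervé and Ledoux [6] and Rudolf and Schweizer [19] bound the change of $\mu_\theta$ by $O(\varepsilon\log(1/\varepsilon))$. Without geometric drift, Glynn and Meyn [8] give continuity results for $u_\theta$, and computable bounds for solutions or invariant laws appear in [7], [10], [11]. Atchadé and Fort [2] treat polynomial drift by a resolvent approximation. Rhee and Glynn [18] obtain differentiability from Lyapunov inequalities, for kernels with smooth relative densities.

These works give sufficient conditions and upper bounds. Our aim is to find exactly how much regularity of $u_\theta$ follows from a given drift rate, a given growth of $f_\theta$, and a given weighted total variation norm for the kernels. Under Assumptions 1–4 below we obtain the following results.

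- The worst possible size of $u_\theta(x)-u_{\theta'}(x)$ is given, up to constants, by a knapsack problem over the dyadic levels of $V$. This holds at every level of $V$ and every distance $|\theta-\theta'|\le1$.
- Lipschitz continuity is guaranteed if and only if the weights satisfy one explicit inequality. In particular, if the kernel condition of [4] is kept, then (3) can fail at every $\theta$ under any subgeometric drift rate.
- For power weights there are two Hölder regimes. Under polynomial drift a fractional power of a logarithm can appear between them.

Several of our tools are borrowed. Return time representations are standard [8], [16], and so is the domination principle [17]. Concave transforms of drift functions are taken from [5]. Running two chains together until they separate is a known device in perturbation theory, see [13]. The Fourier argument for lacunary series is classical, see [14]. The new steps are the sharp estimate of the effect of a separation (Lemma 3) and the chains which attain it.

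Section II collects the stability theory we need. Section III proves the upper bounds, the main one being Theorem 2, and Section IV proves their optimality. Section V evaluates the modulus, and Section VI discusses examples and limitations.

## II. A Brief Account of Stability under a General Drift Condition

Let $(\mathbf X,\mathcal A)$ be a measurable space, and let $P_\theta$, $\theta\in\Theta\subseteq\mathbb R^k$, be Markov kernels on it. All functions are measurable. We write $Pg(x)=\int g(y)P(x,\mathrm dy)$, which is denoted by $P^*g(x)$ in [4].

**Definition 1:** A *rate* is an unbounded nondecreasing function $\phi$ on $[1,\infty)$ such that $\phi(1)=1$ and $\phi(v)/v$ is nonincreasing. An *envelope* is a nondecreasing function $F$ on $[1,\infty)$ such that $F(1)=1$ and $F/\phi$ is nonincreasing. We fix a rate and an envelope, and set

$$U(v)=1+\int_1^v\frac{F(s)}{\phi(s)}\,\mathrm ds,\qquad T(v)=1+\int_1^v\frac{\mathrm ds}{\phi(s)} .$$

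The functions $U$ and $T$ are concave and continuously differentiable, and $1\le T(v)\le U(v)\le v$. Each of $\phi,F,U,T$ grows by a factor at most $t$ when its argument is multiplied by $t\ge1$.

**Assumption 1 (Uniform Drift Condition):** There are a function $V:\mathbf X\to[1,\infty)$, a nonempty set $\mathcal C\in\mathcal A$ on which $V\le R$, and functions $V_\theta$ with $V\le V_\theta\le BV$, such that

$$P_\theta V_\theta\le V_\theta-\lambda\phi(V_\theta)+K1_{\mathcal C}\qquad(\theta\in\Theta). \tag{4}$$

Here $R,B,\lambda,K$ are positive constants.

**Assumption 2 (Local Overlap):** There are an integer $m\ge1$ and $\bar\alpha\in(0,1]$ such that $\bar P_\theta=\frac1m\sum_{i=1}^mP_\theta^i$ satisfies

$$|\bar P_\theta(x,A)-\bar P_\theta(y,A)|\le1-\bar\alpha\qquad(\theta\in\Theta,\ x,y\in\mathcal C,\ A\in\mathcal A).$$

Neither aperiodicity nor a common minorizing measure is required. The sign $\lesssim$ means an inequality up to a factor depending only on the numerical constants in the assumptions in force.

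**Remark 1:** The stability conditions of [4] imply ours with $\phi(v)=v$. In their most general form they read

$$P_\theta^rV_0\le\gamma_rV_0+K_r,\qquad P_\theta V_0\le\gamma_1V_0+K_1,$$

with $\gamma_r<1$, together with a minorization of $P_\theta^r$ on $\mathcal C=\{V_0\le R_r\}$, where $R_r>2K_r/(1-\gamma_r)$. For $\beta>0$ take $V=1+\beta V_0$ and $V_\theta=1+\beta\sum_{i<r}P_\theta^iV_0$. Off $\mathcal C$ we have $P_\theta V_\theta\le V_\theta-\beta(1-\gamma_r)V_0/2$, and (4) follows. Assumption 2 holds with $m=r$.

For a sub-Markov kernel $M$ define

$$M_0g=M(1_{\mathbf X\setminus\mathcal C}\,g),\qquad G_M=\sum_{n\ge0}M_0^n,\qquad S_Mg=G_MM(1_{\mathcal C}g).$$

For a Markov kernel $P$, with $\tau=\min\{n\ge1:X_n\in\mathcal C\}$, we have $G_Pg(x)=\mathbb E_x\sum_{n<\tau}g(X_n)$, and $S_P(x,\cdot)$ is the law of $X_\tau$.

**Lemma 1:** Let $g,w\ge0$.

(a) If $g+M_0w\le w+c1_{\mathcal C}$ with $c\ge0$, then $G_Mg\le w+c$.

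(b) If $g$ vanishes off a set $A$, $M_0w\le w$, and $G_Mg\le w$ on $A$, then $G_Mg\le w$ everywhere.

*Proof:* The partial sums of $G_Mg$ satisfy $g_0=0$ and $g_{n+1}=g+M_0g_n$. In (a), induction gives $g_n\le w+c1_{\mathcal C}$. In (b), suppose $g_n\le w$. Then $g_{n+1}\le G_Mg\le w$ on $A$, and $g_{n+1}=M_0g_n\le w$ off $A$. ■

Fix $\theta$ and write $P=P_\theta$, $W=V_\theta$. Since $U$ is concave and $U'=F/\phi\le1$, (4) gives $PU(W)\le U(W)-\lambda F(W)+K1_{\mathcal C}$. Applying Lemma 1(a), also to the envelopes $1$ and $\phi$, we get

$$G_PF(V)\lesssim U(V),\qquad G_P1\lesssim T(V),\qquad G_P\phi(V)\lesssim V. \tag{5}$$

In particular $\tau$ is almost surely finite. Assumption 2 enters only through the next lemma.

**Lemma 2:** Let Assumptions 1 and 2 hold. Let $z$ be bounded on $\mathcal C$, and set $\mathcal I=[\inf_{\mathcal C}z,\sup_{\mathcal C}z]$. If $\operatorname{dist}(z,\mathcal I)\le\eta V$ and $|z-Pz|\le\eta V$ on $\mathbf X$, then the length of $\mathcal I$ satisfies $|\mathcal I|\lesssim\eta$.

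*Proof:* On $\mathcal C$ we have $P^iV\le R_1:=BR+mK$ for $i\le m$, hence $|z-\bar Pz|\le mR_1\eta$. Let $\tilde z(x)$ be the point of $\mathcal I$ nearest to $z(x)$. Then $|z-\bar P\tilde z|\le(m+1)R_1\eta$ on $\mathcal C$. The oscillation of $\bar P\tilde z$ on $\mathcal C$ is at most $(1-\bar\alpha)|\mathcal I|$. Thus $\bar\alpha|\mathcal I|\le2(m+1)R_1\eta$. ■

**Definition 2:** A function $u$ is *regular* for $P$ if $u/V$ is bounded and $\mathbb E_x[\,|u(X_n)|;\tau>n]\to0$ for all $x$.

By (5), every function bounded by a multiple of $G_PF(V)$ is regular, and this includes the constants. If $\phi(v)=v$, then $G_PV<\infty$, so regularity just means that $u/V$ is bounded.

## III. Modulus of Continuity of the Solution of a θ-Dependent Poisson Equation

We begin with a single parameter value. Results of this type are known [8], [7]. We include a proof to obtain uniform constants under Assumption 2. Fix a point $x_0\in\mathcal C$.

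**Theorem 1:** Let Assumptions 1 and 2 hold. Then $P=P_\theta$ has a unique invariant probability measure $\mu$, and $\mu(\phi(V))\lesssim1$. If $|f|\le F(V)$ and $h=\mu(f)$, then $(I-P)u=f-h$ has a unique regular solution with $u(x_0)=0$. It satisfies $|u|\lesssim U(V)$.

*Proof:* Write $G=G_P$ and $S=S_P$. Given a bounded function $w$ on $\mathcal C$, let $z=w$ on $\mathcal C$ and $z=Sw$ elsewhere. Then $Pz=Sw$, so $z-Pz=1_{\mathcal C}(w-Sw)$. Taking oscillations and extrema over $\mathcal C$, we get from Lemma 2

$$\operatorname{osc}w\lesssim\sup|w-Sw|\le\operatorname{osc}(w-Sw). \tag{6}$$

The last step uses $\inf(w-Sw)\le0\le\sup(w-Sw)$.

Consider the Banach space of bounded functions on $\mathcal C$ modulo constants, normed by the oscillation. On this space $\|S\|\le1$, so $I-tS$ is invertible for $0<t<1$. By (6) the inverses stay bounded as $t\uparrow1$, and therefore $I-S$ is invertible. Hence every bounded $g$ on $\mathcal C$ can be written as

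$$g=\nu(g)+w-Sw,\qquad \operatorname{osc}w\lesssim\operatorname{osc}g,$$

with a constant $\nu(g)$. It follows that $|n^{-1}\sum_{i<n}S^ig-\nu(g)|\lesssim n^{-1}\operatorname{osc}g$. Thus $\nu$ is a total variation limit of probability measures, hence a probability measure, and $\nu S=\nu$.

Since $\nu GP=\nu G-\nu+\nu S=\nu G$, the measure $\mu=\nu G/\nu(G1)$ is invariant for $P$. By (5) and $G1\ge1$ we have $\mu(\phi(V))\lesssim1$.

The function $g=G(f-h)$ satisfies $|g|\lesssim1$ on $\mathcal C$ and $\nu(g)=0$. Choose the corresponding $w$ with $w(x_0)=0$, and put $u=G(f-h)+Sw$ on $\mathbf X$. Then $u=w$ on $\mathcal C$, and conditioning on the first step gives $u=f-h+Pu$. Moreover $|u|\lesssim GF(V)\lesssim U(V)$, so $u$ is regular. The difference $z$ of two regular solutions satisfies $z=Sz$, so it is constant by (6).

Finally, let $|f|\le1$ and use the envelope $1$. By Jensen's inequality $|P^nu|\lesssim T(W+nK)$, which is $o(n)$ because $\phi$ is unbounded. Hence $n^{-1}\sum_{i<n}P^if\to\mu(f)$ pointwise. Integrating against any invariant probability measure shows that this measure is $\mu$. ■

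We turn to the dependence on $\theta$. A *doubling weight* is a function $\Gamma:[1,\infty)^2\to(0,\infty)$ such that $\Gamma(1,1)=1$ and, for some constant $D$,

$$\Gamma(r',s')\le D\,\Gamma(r,s)\quad\text{whenever } r'/r,\ s'/s\in[1/2,2].$$

**Assumption 3 (Weighted Lipschitz Condition for $P_\theta$):** There are a doubling weight $\Gamma$, with constant $D$, and a constant $L_P$ such that for all $x,\theta,\theta'$

$$\int\Gamma(V(x),V(y))\,|P_\theta-P_{\theta'}|(x,\mathrm dy)\le L_P|\theta-\theta'| .$$

The kernel condition of [4] is the case $\Gamma=s/r$. The weak norm of [6], [19] corresponds to $\Gamma=1/r$, and plain total variation to $\Gamma=1$. Finitely many such conditions can be imposed together by taking the maximum of their weights.

**Assumption 4:** For some constants $K_f,L_f$ and all $\theta,\theta'$ we have $|f_\theta|\le K_fF(V)$ and $|f_\theta-f_{\theta'}|\le L_f|\theta-\theta'|F(V)$.

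**Definition 3:** Let $0<\varepsilon\le1$ and $v\ge1$. For integers $j\ge0$ and reals $s\ge1$ define the cost

$$c_j(s)=s+\phi(2^j)\Big(1+\frac{\Gamma(2^j,s)}{\varepsilon}\Big).$$

A *plan* consists of numbers $d_j\ge0$ and $s_j\ge1$, with finitely many $d_j$ nonzero, such that

$$\sum_jd_j\le1,\qquad d_j\le v2^{-j},\qquad\sum_jd_jc_j(s_j)\le v,\qquad d_jc_j(s_j)\le2^j. \tag{7}$$

Its *value* is $\sum_jd_jU(s_j)$. Let $\Omega(\varepsilon,v)$ be the supremum of these values, and set

$$\omega(\varepsilon)=\Omega(\varepsilon,1),\qquad\Lambda(\varepsilon,v)=\Omega(\varepsilon,v)+\omega(\varepsilon)T(v)+\varepsilon U(v).$$

**Remark 2 (Interpretation of a Plan):** Think of two chains which move together for as long as possible. Then $d_j$ is the probability that they separate at a state with $V\approx2^j$, and $s_j$ is the level at which they land. Their accumulated values of $f$ may afterwards differ by about $U(s_j)$.

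Clearly $\Omega$ is nondecreasing in $v$. Dividing all $d_j$ by $t\ge1$ shows that $\Omega(\varepsilon,tv)\le t\,\Omega(\varepsilon,v)$. From $U(s)\le(1+s/v)U(v)$ we get $\Omega(\varepsilon,v)\le2U(v)$. The one-term plan $d_0=\varepsilon/3$, $s_0=1$ gives the first inequality in

$$\varepsilon/3\le\omega(\varepsilon)\le\Lambda(\varepsilon,v)\le5v\,\omega(\varepsilon). \tag{8}$$

We can now state our main result.

**Theorem 2:** Let Assumptions 1–4 hold, and let $u_\theta$ be the regular solution of (2) with $u_\theta(x_0)=0$. If $0<\varepsilon\le1$ and $|\theta-\theta'|\le\varepsilon$, then for all $x$

$$|h_\theta-h_{\theta'}|\lesssim\omega(\varepsilon),\qquad|u_\theta(x)-u_{\theta'}(x)|\lesssim\Lambda(\varepsilon,V(x))\le5\,\omega(\varepsilon)V(x).$$

The proof rests on the following estimate.

**Lemma 3:** Let Assumption 1 hold, and let $\Gamma$ be a doubling weight. Suppose that $P_\theta=M+\Delta$ with nonnegative kernels $M,\Delta$, and that $\int\Gamma(V(x),V(y))\Delta(x,\mathrm dy)\le L_P\varepsilon$ for all $x$. Then

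$$G_M\Delta U(V)\lesssim\Omega(\varepsilon,V).$$

*Proof:* Let $W=V_\theta$ and $A_j=\{2^j\le W<2^{j+1}\}$. Fix $x$ and put $v=W(x)$. Define measures $\pi_j$, their masses and their costs by

$$\pi_j(g)=G_M(1_{A_j}\Delta g)(x),\qquad p_j=\pi_j(1),\qquad k_j=\pi_j(c_j(W)).$$

We claim that

$$\sum_jp_j\le1,\qquad p_j\lesssim v2^{-j},\qquad\sum_jk_j\lesssim v,\qquad k_j\lesssim2^j. \tag{9}$$

Since $\Delta1+M_01\le1$, Lemma 1(a) gives $G_M\Delta1\le1$, which is the first bound. The function $w=2^{-j}(W+K1_{\mathcal C})$ satisfies $M_0w\le w$, and $w\ge1$ on $A_j$. So Lemma 1(b), applied to $1_{A_j}\Delta1$, gives the second bound.

Now let $g=\Delta W+\lambda\phi(W)$. By the doubling property and the hypothesis on $\Delta$, we have $\Delta c_j(W)\lesssim g$ on $A_j$. Hence $k_j\lesssim G_M(1_{A_j}g)(x)$. The drift condition gives $g+M_0W\le W+K1_{\mathcal C}$, so $G_Mg\le W+K$. This proves the third bound. It also shows that $G_M(1_{A_j}g)\le2^{j+1}+K$ on $A_j$. By Lemma 1(b) with a constant $w$, this holds everywhere, and the fourth bound follows.

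Next we replace each nonzero $\pi_j$ by a point mass. Put $d_j(s)=\min\{p_j,k_j/c_j(s)\}$. Then

$$\pi_j\Big(\frac1{d_j(W)}\Big)\le\pi_j\Big(\frac1{p_j}+\frac{c_j(W)}{k_j}\Big)=2,$$

so $\pi_j(U(W))\le2\sup_sd_j(s)U(s)\le 2k_j$. Choose $s_j$ with $\pi_j(U(W))\le3d_j(s_j)U(s_j)$. By (9) there is $C\lesssim1$ such that any finite collection of the pairs $(d_j(s_j)/C,\,s_j)$ is a plan. Therefore

$$G_M\Delta U(V)(x)\le\sum_j\pi_j(U(W))\le3C\,\Omega(\varepsilon,v)\le3CB\,\Omega(\varepsilon,V(x)).\quad ■$$

*Proof of Theorem 2:* We drop the index $\theta$ and mark the objects belonging to $\theta'$ by a prime.

We may assume that $\mathcal A$ is countably generated. Indeed, start with a countable algebra whose generated $\sigma$-algebra makes $V,V_\theta,V_{\theta'},1_{\mathcal C},f,f',u,u'$ measurable. Repeatedly adjoin the rational level sets of $P(\cdot,A)$ and $P'(\cdot,A)$, for $A$ in the current algebra. Both kernels act on the resulting $\sigma$-algebra, and restriction to it does not increase their weighted variation distance.

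Then $M=P\wedge P'$ is a kernel. Set $\Delta=P-M$ and $\Delta'=P'-M$, so that $|P-P'|=\Delta+\Delta'$. Define

$$e=(\Delta+\Delta')U(V)+\varepsilon F(V),\qquad E=G_Me.$$

Apply Lemma 3 to $P$ and to $P'$. Together with $G_M\le G_P$, (5) and (8), this gives

$$e\le E\lesssim\Omega(\varepsilon,V)+\varepsilon U(V)\lesssim\omega(\varepsilon)V. \tag{10}$$

Let $z=u-u'$, $\delta=h-h'$ and $\mathcal I=[\inf_{\mathcal C}z,\sup_{\mathcal C}z]$. For $t\in\mathcal I$ the two Poisson equations give

$$(I-M)(z-t)=g_t-\delta,\qquad g_t=\Delta u-\Delta'u'-t\Delta1+f-f'.$$

By Theorem 1 we have $|t|\lesssim1$ and $|g_t|\lesssim e$. Since $M$ is dominated by both kernels, the regularity of $u$ and $u'$ implies $M_0^n|z-t|\to0$. Iteration therefore yields

$$z-t=G_Mg_t-\delta\,G_M1+S_M(z-t).$$

The last term is nonpositive for $t=\sup_{\mathcal C}z$ and nonnegative for $t=\inf_{\mathcal C}z$. Thus, for some $C\lesssim1$,

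$$\inf_{\mathcal C}z-CE\le z+\delta\,G_M1\le\sup_{\mathcal C}z+CE. \tag{11}$$

If $\delta>0$, take the supremum over $\mathcal C$ in the right inequality. If $\delta<0$, take the infimum over $\mathcal C$ in the left one. As $G_M1\ge1$, in both cases

$$|\delta|\le C\sup_{\mathcal C}E\lesssim\omega(\varepsilon).$$

Substituting this into (11), and using (5) and (10), we obtain

$$\operatorname{dist}(z,\mathcal I)\lesssim\Lambda(\varepsilon,V)\lesssim\omega(\varepsilon)V.$$

Also $z-Pz=(P-P')u'+f-f'-\delta$, so $|z-Pz|\lesssim e+|\delta|\lesssim\omega(\varepsilon)V$. Lemma 2 now gives $|\mathcal I|\lesssim\omega(\varepsilon)$. Since $0=z(x_0)\in\mathcal I$, we conclude that $|z|\lesssim\Lambda(\varepsilon,V)$. ■

The solution considered in [4] is the centered one, $u_\theta^\circ=u_\theta-\mu_\theta(u_\theta)$. Under subgeometric drift its existence needs a further condition.

**Assumption 5 (Integrability of the Solution):** There are an envelope $F_1$ and a constant $B_1$ with $F_1/B_1\le U\le B_1F_1$.

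Let $U_1$ and $\omega_1$ be the functions $U$ and $\omega$ formed with $F_1$ in place of $F$, and put

$$\omega^\circ(\varepsilon)=\omega_1(\varepsilon)+\sup_{v\ge1}\frac{\Omega(\varepsilon,v)}{\phi(v)} .$$

**Theorem 3:** Under Assumptions 1–5, if $0<\varepsilon\le1$ and $|\theta-\theta'|\le\varepsilon$, then

$$|u^\circ_\theta(x)-u^\circ_{\theta'}(x)|\lesssim\Lambda(\varepsilon,V(x))+\omega^\circ(\varepsilon).$$

*Proof:* Apply Theorem 2 with the envelope $F_1$ and the fixed right hand side $u_\theta$. This gives $|(\mu_\theta-\mu_{\theta'})(u_\theta)|\lesssim\omega_1(\varepsilon)$. Next, $T\le U\lesssim\phi$ and $\varepsilon/3\le\omega(\varepsilon)\le\omega^\circ(\varepsilon)$ imply $\Lambda(\varepsilon,v)\lesssim\omega^\circ(\varepsilon)\phi(v)$. Hence $\mu_{\theta'}(|u_\theta-u_{\theta'}|)\lesssim\omega^\circ(\varepsilon)$ by Theorems 1 and 2. The two centering constants thus differ by $\lesssim\omega^\circ(\varepsilon)$. ■

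**Remark 3:** Let $\phi(v)=F(v)=F_1(v)=v$ and $\Gamma=s/r$. Then $U(s)=s\le\varepsilon c_j(s)$, so $\omega(\varepsilon)\le\varepsilon$ and $\omega^\circ(\varepsilon)\le2\varepsilon$. With Remark 1 this recovers [4, Theorems 2 and 7], distances above 1 being covered by Theorem 1. In [4] only a weighted oscillation of $f_\theta$ is bounded uniformly, so one first subtracts the Lipschitz function $\theta\mapsto f_\theta(x_0)$.

## IV. Optimality of the Modulus

Fix any rate $\phi$, envelope $F$ and doubling weight $\Gamma$. Call a family $(P_\theta,f_\theta)$, $\theta\in\mathbb R$, *standard* if it satisfies Assumptions 1–4 with

$$\mathcal C=\{x_0\},\quad\lambda=1/9,\quad K=4,\quad L_P=D^4,\quad B=R=m=\bar\alpha=K_f=L_f=1.$$

**Theorem 4:** Let $0<\varepsilon\le1$ and $v\ge1$. Each of the following inequalities holds for some standard family on a finite state space:

(a) $|h_\varepsilon-h_0|\gtrsim\omega(\varepsilon)$;

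(b) $\max_{V(x)\le6v}|u_\varepsilon(x)-u_0(x)|\gtrsim\Lambda(\varepsilon,v)$;

(c) under Assumption 5, $\max_{V(x)\le6v}|u^\circ_\varepsilon(x)-u^\circ_0(x)|\gtrsim\Lambda(\varepsilon,v)+\omega^\circ(\varepsilon)$.

Since $\Lambda(\varepsilon,6v)\le6\Lambda(\varepsilon,v)$, these bounds match Theorems 2 and 3.

*Proof: Step 1 (Preparing a plan).* Take a plan of value at least $\frac23\Omega(\varepsilon,v)$. Split it into the terms with $2^j\le v$ and those with $2^j>v$, and keep the part of larger value. Let $J=\{j:d_j>0\}$. We shall order $J$ and choose positive numbers $\alpha_j\le1$ and $Y_j\le4v$ such that

$$\alpha_j-\alpha_{j^+}\ge\frac{d_j}2,\qquad Y_j-Y_{j^+}\ge\beta_j,\qquad2^j\le1+\frac{Y_j}{\alpha_j}\le9\cdot2^j. \tag{12}$$

Here $\beta_j=d_jc_j(s_j)+\alpha_j\phi(2^j)$, and $j^+$ is the successor of $j$. For the last index we set $\alpha_{j^+}=Y_{j^+}=0$.

If the terms with $2^j\le v$ were kept, order $J$ decreasingly and put

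$$\alpha_j=1-\tfrac12\sum_{i\in J,\,i>j}d_i\in[\tfrac12,1],\qquad Y_j=2^{j+2}.$$

Then $\beta_j\le2^{j+1}$ by (7), and (12) follows.

Otherwise, keep the $s_j$ fixed and change the $d_j$, $j\in J$, so as to maximize the value subject only to $0\le d_j\le v2^{-j}$ and $\sum d_jc_j(s_j)\le v$. At an optimal vertex of this polytope, at most one $d_j$ lies strictly between its bounds. Delete the zero terms from $J$, order $J$ increasingly, and put

$$\alpha_j=v2^{-j},\qquad Y_j=v+\sum_{i\in J,\,i\ge j}\beta_i .$$

The indices with $d_j=\alpha_j$ contribute at most $v$ to $\sum\alpha_j\phi(2^j)$, and so does the possible exceptional index. Thus $\sum\beta_j\le3v$ and $v\le Y_j\le4v$, which gives (12).

In both cases $\sum_Jd_jU(s_j)\ge\Omega(\varepsilon,v)/3$. This step works equally well with $U_1$ in place of $U$.

*Step 2 (The chain).* Let $V(x_0)=1$. There are three other kinds of states.

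*Descents.* These are the states $(i,\pm)$ for $1\le i\le i^*$, where $i^*$ is as large as needed. On them $V=2^i$ and $f=\pm F(2^i)$, and at all other states $f=0$. From $(i,\pm)$ the chain moves to $(i-1,\pm)$ with probability $\phi(2^i)/2^i$, and otherwise stays. Here $(0,\pm)$ means $x_0$. Thus $V-P_\theta V=\phi(V)/2$.

Starting from $(i,\pm)$, the expected sum of $f$ before reaching $x_0$ is $\pm\tilde U_i$, and the expected time is $\tilde T_i$, where

$$\tilde U_i=\sum_{l=1}^i\frac{2^lF(2^l)}{\phi(2^l)}\ge\frac{U(2^i)}2,\qquad\tilde T_i=\sum_{l=1}^i\frac{2^l}{\phi(2^l)}\ge\frac{T(2^i)}2 . \tag{13}$$

These inequalities hold because the $l$th term is at least 1 and dominates the corresponding integral over $[2^{l-1},2^l]$.

*Gates.* For $j\in J$ there is a state $[j]$ with $V=1+Y_j/\alpha_j$. Choose $i_j$ with $s_j<2^{i_j}\le2s_j$, and let

$$N_j=\alpha_j+d_j\Gamma(2^j,s_j)/\varepsilon .$$

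From $[j]$ the chain moves

- to $(i_j,\pm)$ with probability $d_j(1\pm\sin(\theta/\varepsilon))/(4N_j)$;
- to $[j^+]$ with probability $\alpha_{j^+}/N_j$;
- to $x_0$ with probability $(\alpha_j-\alpha_{j^+}-d_j/2)/N_j$.

It stays with the remaining probability $1-\alpha_j/N_j$. By (12), at this state

$$N_j(V-P_\theta V)\ge Y_j-Y_{j^+}-d_js_j\ge N_j\phi(2^j)\ge N_j\phi(V)/9 .$$

Only the transitions from gates depend on $\theta$. At $[j]$ the integral in Assumption 3 is at most

$$D^4\,\Gamma(2^j,s_j)\,\frac{d_j}{2N_j\varepsilon}\,|\theta-\theta'|\le D^4|\theta-\theta'| .$$

*Entry.* This is a state $x_1$ with $V=6v$, which is left with probability $\phi(6v)/(6v)$ at each step. On leaving, the chain goes to the first gate $[j]$ with probability $\alpha_j$, and otherwise to $x_0$. The mean of $V$ after leaving is $1+Y_j\le5v$. Hence $V-P_\theta V\ge\phi(V)/6$ at $x_1$.

We use two versions of the chain. In the *absorbing* version it never leaves $x_0$. In the *recurrent* version it moves from $x_0$ to $x_1$ with probability $1/(2v)$, and otherwise stays. With $f_\theta=f$, both are standard families. The mean return time $t_0=\mathbb E_{x_0}\tau$ does not depend on $\theta$, and $1\le t_0\lesssim1$ by (5).

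From $x_1$, the gate $[j]$ is visited before $x_0$ with probability $\alpha_j$. Consequently

$$G_{P_\theta}f(x_1)=A\sin(\theta/\varepsilon),\qquad A=\frac12\sum_Jd_j\tilde U_{i_j}\ge\frac{\Omega(\varepsilon,v)}{12}. \tag{14}$$

*Step 3 (Parts (a) and (b)).* As $\mathcal C$ is a single point, $h_\theta=G_{P_\theta}f_\theta(x_0)/t_0$ and $u_\theta=G_{P_\theta}(f_\theta-h_\theta)$. In the recurrent version built for $v=1$ we get $h_\theta=A\sin(\theta/\varepsilon)/(2t_0)$, which proves (a).

For (b) it suffices to attain each of the three terms of $\Lambda$ separately. Let $v<2^i\le2v$.

- In the absorbing version, $u_\theta(x_1)=A\sin(\theta/\varepsilon)$. This gives $\Omega(\varepsilon,v)$.
- In the family used for (a), $u_\theta(i,+)=\tilde U_i-h_\theta\tilde T_i$. This gives $\omega(\varepsilon)T(v)$.
- In the absorbing version with $f_\theta=f\sin\theta$, we have $u_\theta(i,+)=\tilde U_i\sin\theta$. This gives $\varepsilon U(v)$.

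*Step 4 (Part (c)).* Since $u_\theta(x)=u^\circ_\theta(x)-u^\circ_\theta(x_0)$, the term $\Lambda$ is attained by (b). For $\omega^\circ$ we use the recurrent version, built for a level $v'\ge1$ of our choice.

By symmetry $h_0=0$ and $\mu_0(u_0)=0$. Let $g=G_{P_\varepsilon}f$ off $x_0$, and $g(x_0)=0$. Since $T\lesssim\phi$,

$$|\mu_\varepsilon(u_\varepsilon)-\mu_\varepsilon(g)|\le|h_\varepsilon|\,\mu_\varepsilon(G_{P_\varepsilon}1)\lesssim|h_\varepsilon| .$$

The entry, each gate, and each pair $(i,\pm)$ make nonnegative contributions to $\mu_\varepsilon(g)$. The entry contributes

$$\frac{1}{2v't_0}\cdot\frac{6v'}{\phi(6v')}\cdot A\sin1\gtrsim\frac{\Omega(\varepsilon,v')}{\phi(v')}.$$

For $v'=1$ the pairs together contribute

$$\frac{\sin1}{4t_0}\sum_{j\in J}d_j\sum_{i=1}^{i_j}\frac{2^i\tilde U_i}{\phi(2^i)}\gtrsim\sum_{j\in J}d_jU_1(s_j).$$

Here we used $\tilde U_i\gtrsim F_1(2^i)$, and then (13) for $F_1$. If Step 1 is carried out for $U_1$, the last sum is at least $\omega_1(\varepsilon)/3$.

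A suitable choice of $v'$ and of the plan therefore gives $|\mu_\varepsilon(u_\varepsilon)|+|h_\varepsilon|\gtrsim\omega^\circ(\varepsilon)$. Now $u_0^\circ-u_\varepsilon^\circ$ equals $\mu_\varepsilon(u_\varepsilon)$ at $x_0$, and $\mu_\varepsilon(u_\varepsilon)+h_\varepsilon\tilde T_1$ at $(1,+)$. One of these is $\gtrsim\omega^\circ(\varepsilon)$ in absolute value. ■

The families above depend on $\varepsilon$. We next show that a single family can violate any better modulus at every parameter value.

**Theorem 5:** Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(\varepsilon)/\varepsilon$ nonincreasing, and suppose that $\limsup_{\varepsilon\to0}\omega(\varepsilon)/\psi(\varepsilon)=\infty$. Then there is a standard family on a countable state space such that

$$\limsup_{\theta'\to\theta}\frac{|h_{\theta'}-h_\theta|}{\psi(|\theta'-\theta|)}=\infty\qquad\text{for every }\theta\in\mathbb R.$$

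The same holds for $u_\theta(x)$ at a suitable fixed state $x$.

*Proof:* Choose $\varepsilon_n\le1$, $n\ge1$, with $\varepsilon_{n+1}\le\varepsilon_n/2$ and $\omega(\varepsilon_n)\ge4^n\psi(\varepsilon_n)$. Take the chains of Step 2 for $\varepsilon=\varepsilon_n$ and $v=1$, and identify their states $x_0$. From $x_0$, move to the $n$th entry with probability $2^{-n-1}$, and otherwise stay. This family is standard. By (14) and (5),

$$h_\theta=\sum_n\gamma_n\sin(\theta/\varepsilon_n),\qquad2^{-n}\omega(\varepsilon_n)\lesssim\gamma_n\lesssim2^{-n}.$$

Suppose that the upper limit is finite at some $\theta$. Since $h$ is bounded, there is a constant $C$ with $|h_{\theta+y}-h_\theta|\le C\psi(|y|)$ for all $y\ne0$. Let $\chi$ be a Schwartz function whose transform $\int\chi(y)e^{\mathrm i\xi y}\mathrm dy$ is supported in $(1/2,2)$ and equals 1 at $\xi=1$. Termwise integration gives

$$\frac{\gamma_n}2=\Big|\int(h_{\theta+\varepsilon_ny}-h_\theta)\chi(y)\,\mathrm dy\Big|\le C\psi(\varepsilon_n)\int(1+|y|)|\chi(y)|\,\mathrm dy .$$

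This contradicts $\gamma_n\gtrsim2^n\psi(\varepsilon_n)$. The last assertion follows from $u_\theta(1,+)=\tilde U_1-h_\theta\tilde T_1$, valid in each of the chains. ■

## V. Lipschitz and Hölder Continuity

We first characterize the weights for which (3) holds. Put

$$\ell_j=\sup_{s\ge1}\frac{U(s)}{\phi(2^j)\Gamma(2^j,s)},\qquad H(v)=\sum_{2^j\le v}2^j\ell_j+v\sup_{2^j>v}\ell_j .$$

**Corollary 1:**

(a) If $\sup_j\ell_j<\infty$, then under Assumptions 1–4 the function $h_\theta$ is Lipschitz continuous, and

$$|u_\theta(x)-u_{\theta'}(x)|\le L_u\,(H+U)(V(x))\,|\theta-\theta'| .$$

The constant $L_u$ depends only on $\sup_j\ell_j$ and on the constants in the assumptions. The weight $(H+U)(v)$ is $O(v)$, and its order is optimal over standard families.

(b) If $\sup_j\ell_j=\infty$, then there is a standard family for which $h_\theta$, and $u_\theta(x)$ at some state $x$, are nowhere differentiable in $\theta$.

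*Proof:* Every plan satisfies $d_jU(s_j)\le\varepsilon\ell_j\,d_jc_j(s_j)$. Hence $\Omega(\varepsilon,v)\le\varepsilon H(v)$ by (7).

Conversely, fix levels $s_j$ and finitely many $k_j\in[0,2^j]$ with $\sum k_j\le v$. The numbers $d_j=k_j/c_j(s_j)$ tend to zero with $\varepsilon$, so they form a plan for small $\varepsilon$. Letting $\varepsilon\to0$ and then optimizing the $s_j$ gives $\liminf\Omega(\varepsilon,v)/\varepsilon\ge\sum k_j\ell_j$. We may take $k_j=2^{j-1}$ for all $2^j\le v$, or a single $k_j=v$ with $2^j>v$. Thus

$$\liminf_{\varepsilon\to0}\Omega(\varepsilon,v)/\varepsilon\ge H(v)/3 .$$

Part (a) follows from Theorems 1, 2 and 4(b). Part (b) follows from Theorem 5 with $\psi(\varepsilon)=\varepsilon$. ■

The sufficiency in (a) is close in spirit to the Lyapunov criteria of [8] and [18]. The corollary adds the converse and the optimal dependence on the state.

**Remark 4:** For the weight $\Gamma=s/r$ of [4] we have $\ell_j=2^j/\phi(2^j)$, whatever the envelope. So this kernel condition guarantees Lipschitz continuity exactly when $\inf_v\phi(v)/v>0$, even if $f$ is bounded.

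In contrast, let $\phi=v^a$ with $0<a<1$, let $F=v^p$, and take $\Gamma=\max\{1,(s/r)^a\}$, which expresses the kernel condition in [2, B2]. Then $\ell_j$ is of order $2^{j(p+1-2a)}$ if $p\le2a-1$, and is infinite otherwise. Lipschitz continuity is thus guaranteed exactly for $p\le2a-1$, with the optimal weight $V^{p+2(1-a)}$.

We now compute the modulus for power weights. The sign $\asymp$ denotes two-sided bounds, with constants depending on the exponents.

**Corollary 2:** Let $\phi(v)=v^a$, $F(v)=v^p$ and $\Gamma(r,s)=s^q/r^{q'}$, where $0<a\le1$, $0\le p\le a$, $0\le q\le1$ and $q'\ge0$. Put $b=1-a+p$, $\rho=\max\{q'-a,0\}$ and

$$\kappa=\begin{cases}\dfrac1{1+\rho}&\text{if }q\ge b(1+\rho),\\[2mm]\dfrac{1-b}{1+\rho-q}&\text{if }q<b(1+\rho).\end{cases}$$

Then, as $\varepsilon\to0$,

$$\omega(\varepsilon)\asymp\begin{cases}\varepsilon^\kappa\log(1/\varepsilon)&\text{if }b=q=0,\\ \varepsilon^\kappa\big(\log(1/\varepsilon)\big)^{1-\kappa}&\text{if }a<1,\ \rho>0,\ q=b(1+\rho),\\ \varepsilon^\kappa&\text{otherwise.}\end{cases}$$

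*Proof:* We have $U(s)\asymp s^b$ if $b>0$, and $U(s)=1+\log s$ if $b=0$. Write $L=\log(1/\varepsilon)$, and $t_*=\varepsilon^{-1/(1+\rho-q)}$ when $q<1+\rho$. For $v=1$ the constraints (7) reduce to $d_j\le2^{-j}$ and $\sum d_jc_j(s_j)\le1$.

*Lower bounds.* It suffices to have a bounded total cost, since the $d_j$ can be divided by a constant. Let $1\le s\le1/d$ and $d^{1+\rho}s^q\le\varepsilon$. Use the single index $j=0$ if $\rho=0$, and the index with $2^j\le1/d<2^{j+1}$ if $\rho>0$. Then $d\,c_j(s)\le2+2^\rho$, so $\omega(\varepsilon)$ is at least a constant times $d\,U(s)$. The choices $(d,s)=(\varepsilon^{1/(1+\rho)},1)$ and $(d,s)=(1/t_*,t_*)$ give all the lower bounds except the second.

In the second case $0<b<1$. Take

$$d_j=2^{-j},\qquad s_j=\big(\varepsilon2^{j(1+\rho)}/L\big)^{1/q},\qquad\text{for }(L/\varepsilon)^\kappa\le2^j\le t_*=\varepsilon^{-\kappa/(1-b)}.$$

There are $\asymp L$ such indices, and $s_j\ge1$. The cost of the $j$th term is at most

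$$(2^j/t_*)^{(1+\rho-q)/q}+2^{-j(1-a)}+1/L,$$

so the total cost is bounded. Each term has $d_js_j^b=(\varepsilon/L)^\kappa$, giving a value of order $\varepsilon^\kappa L^{1-\kappa}$.

*Upper bounds.* Every plan satisfies

$$d_j\le2^{-j},\qquad\sum d_js_j\le1,\qquad\sum d_js_j^q2^{-j\rho}\le\varepsilon. \tag{15}$$

If $\rho=0$ and $b>0$, then $\sum d_js_j^b\le\varepsilon^\kappa$. This is immediate for $q\ge b$, and follows from Hölder's inequality for $q<b$. If $\rho>0$ and $b=1$, then $\kappa=0$ and $\sum d_js_j\le1$ suffices.

Let $\rho>0$ and $0<b<1$, and write $t=2^j$. Interpolating between the bounds in (15) gives $d_js_j^b\le t^{b-1}$, and also

$$d_js_j^b\le\begin{cases}(\varepsilon t^\rho)^{(1-b)/(1-q)}&\text{if }q\le b,\\ \min\{\varepsilon t^\rho,\ \varepsilon^{b/q}t^{b(1+\rho)/q-1}\}&\text{if }q>b.\end{cases}$$

If $q<b(1+\rho)$, the last expression in the relevant line increases with $t$ and meets $t^{b-1}$ at $t=t_*$. If $q>b(1+\rho)$, one term of the minimum increases, the other decreases, and they meet at $t=\varepsilon^{-\kappa}$. In both cases the common value is $\varepsilon^\kappa$, and summing two geometric series gives $O(\varepsilon^\kappa)$.

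If $q=b(1+\rho)$, then $d_js_j^b=(d_js_j^q2^{-j\rho})^\kappa(d_j2^j)^{1-\kappa}$. By Hölder's inequality, over any set of indices,

$$\sum d_js_j^b\le\varepsilon^\kappa\Big(\sum d_j2^j\Big)^{1-\kappa}.$$

For $a=1$ the cost constraint gives $\sum d_j2^j\le1$. For $a<1$, the indices with $2^j\le t_*$ satisfy $\sum d_j2^j=O(L)$, and the remaining ones contribute $O(t_*^{b-1})=O(\varepsilon^\kappa)$ to the value.

If $b=0<q$, bound $U(s)$ by a multiple of $s^{b'}$ with $0<b'<q/(1+\rho)$, and use the estimates above. Finally, let $b=q=0$. Then (15) gives $\sum d_j\le\varepsilon$ if $\rho=0$, and $\sum d_j\le\sum\min\{2^{-j},\varepsilon2^{j\rho}\}=O(\varepsilon^\kappa)$ if $\rho>0$. The inequality $1+\log s\le L+\varepsilon s$ completes the proof. ■

For example, the kernel condition of [4] is $q=q'=1$. Under polynomial drift ($a<1$) it gives

$$\kappa=\min\Big\{\frac1{2-a},\ \frac{a-p}{1-a}\Big\},$$

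with the extra factor $(\log(1/\varepsilon))^{(1-a)/(2-a)}$ exactly when the two numbers coincide.

**Remark 5 (The Price of Centering):** Let $\phi(v)=v$ and $\Gamma=1/r$, as in [6], [19]. Then $\omega(\varepsilon)\asymp\varepsilon U(1/\varepsilon)$ for every envelope. Indeed, $U(s)\le\varepsilon U(1/\varepsilon)c_j(s)$, and the plan $d_0=\varepsilon/3$, $s_0=1/\varepsilon$ gives the converse. For $F=1$ we may take $F_1=1+\log v$. In the $V$-weighted norm, the optimal modulus is therefore $\varepsilon\log(1/\varepsilon)$ for $u_\theta$, but $\varepsilon\log^2(1/\varepsilon)$ for $u_\theta^\circ$.

## VI. Discussion

Two models illustrate the range of the assumptions. In both, let $V=(1+|x|)^n$ with $n>1$, and let $f_\theta$ be bounded and Lipschitz in $\theta$ relative to $(1+|x|)^l$.

First consider the linear system $X_{t+1}=A_\theta X_t+\xi_t$, where $A_\theta$ is Lipschitz and $\sup_\theta\|A_\theta\|<1$. The kernel condition of [4] fails already for scalar autoregressions, see [6, Example 1]. Suppose that the i.i.d. noise has a finite $n$th moment and a positive $C^1$ density $g$ with $\int(1+|y|)^l|\nabla g(y)|\,\mathrm dy<\infty$, where $0<l<n$. Integrating $\nabla g$ along the segment between the two shifts gives Assumption 3 with $q=l/n$ and $q'=(l+1)/n$. Since $a=1$, Corollary 2 yields $\kappa=\min\{1,n-l\}$.

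Next consider the queue $X_{t+1}=\max\{X_t+\xi_t(\theta),0\}$, with i.i.d. increments satisfying $\sup_\theta\mathbb E\xi(\theta)<0$ and $\sup_\theta\mathbb E|\xi(\theta)|^n<\infty$. A Taylor expansion gives the drift condition with $a=1-1/n$, and emptying the queue gives the overlap. Suppose that the law of $\xi(\theta)$ is Lipschitz in total variation with weight $(1+|y|)^{l+1}$, where $0\le l<n-1$. Then $q=q'=(l+1)/n$ and $\kappa=\min\{1,n-l-1\}$. No exponential moment is needed.

Our lower bounds concern the class defined by the assumptions, so a particular model may be smoother. We have not optimized the constant factors. Kernels that are mutually singular for arbitrarily close parameters fall outside Assumption 3. For these, a Wasserstein setting such as that of [12] is more natural, and we leave the corresponding optimal modulus open.
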